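\documentclass[letterpaper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}

\begin{document}

\title{Partial decode-forward for classical-quantum\\ relay channels by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical-quantum relay channel takes classical inputs from a Source and a Relay and delivers quantum outputs to the Relay and a Destination. We give a short, self-contained proof of the partial decode-forward bound of Savov, Wilde and Vu for memoryless channels of this kind with finite alphabets and finite-dimensional outputs. Each receiver orthogonalizes the typical subspaces of the candidate messages, as is known to work for point-to-point channels. We show that, when the message pairs are taken in lexicographic order, this measurement decodes both layers of the relay code at once, and each rate constraint becomes a comparison of two dimensions. The proof needs only linear algebra and the weak law of large numbers. It keeps the sliding-window decoder and bounds the error of the entire transmission, including measurement disturbance.
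\end{abstract}

\section{Introduction}

A Relay that overhears a Source can help it reach a Destination, even if it hears too little to recover the whole message. The Source splits each message in two. The Relay learns the first part during one block of channel uses and sends it on during the next, and the Destination combines the two blocks to recover both parts.

For classical channels, the rate of this \emph{partial decode-forward} strategy was found by Cover and El Gamal \cite{CEG}. Decoding from a sliding window of blocks goes back to Carleial \cite{Carleial} and was developed by Xie and Kumar \cite{XK}.

Savov, Wilde and Vu \cite{SWV} extended the bound to channels with quantum outputs. Their decoder is a square-root measurement built from products of non-commuting typical projectors, and its analysis uses the Hayashi--Nagaoka inequality \cite{HN} and the gentle operator lemma \cite{Winter}. Ding, Gharibyan, Hayden and Walter \cite{DGHW} noted that this proof leaves a resolvable issue about the accumulation of errors over successive measurements. They derived the bound from Sen's quantum joint typicality lemma \cite{SenJT}. Pereg \cite{Pereg} gave a proof through the quantum packing lemma that also allows quantum inputs. The general tools have been simplified as well: Cheng \cite{Cheng} replaced the Hayashi--Nagaoka inequality by a trace inequality, and Wilde \cite{Wilde} used it to streamline Sen's simultaneous decoder. On each of these routes one constructs tests that separate the true output state from averaged states, and then needs a further inequality to pass from tests to a decoder.

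There is another way to decode a point-to-point channel. Winter's greedy construction bounds the total rank of the decoding operators already chosen, and he observed that these operators can be orthogonal projectors \cite[Thm.~10, Rem.~11]{Winter}. Farkas \cite{Farkas} reached the Holevo capacity with a random code by orthogonalizing typical subspaces in Gram--Schmidt fashion. Similar measurements appear in multiple hypothesis testing \cite{NS,Li}. We take the measurement and the rank argument from this line of work.

Our contribution is to show that they suffice for the relay channel, with no additional device for simultaneous decoding. In lexicographic order, the outcomes that precede the true message pair form two orthogonal projectors, one for each kind of error. Each projector is determined without reference to the codewords over which we need to average, so only its rank matters. No test against an averaged state is ever constructed.

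Section~\ref{sec:results} states the theorem. Section~\ref{sec:prelim} proves the three elementary lemmas that we use, and Section~\ref{sec:proof} applies them to the relay code. Section~\ref{sec:disc} compares the argument with earlier ones.

\section{Results}\label{sec:results}

A classical-quantum relay channel is a family of density operators $\rho^{B_1B}_{x,x_1}$. The Source chooses $x$ and the Relay chooses $x_1$, both from finite alphabets. The Relay receives $B_1$ and the Destination receives $B$. These systems are finite-dimensional and may be entangled with each other. The channel is memoryless, and the Relay's input may depend only on its past outputs.

For a distribution $p(u,x,x_1)$, with $u$ in any finite set, let
\[
\theta=\sum_{u,x,x_1}p(u,x,x_1)\,
|u,x,x_1\rangle\!\langle u,x,x_1|^{UXX_1}\otimes\rho^{B_1B}_{x,x_1}.
\]
Entropies and mutual informations of named systems always refer to $\theta$, and logarithms are binary.

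\begin{theorem}[Partial decode-forward bound \cite{SWV}]\label{thm:main}
For every such channel, a rate $R\ge0$ is achievable whenever
\begin{equation}\label{eq:main}
R\le\sup_{p(u,x,x_1)}\min\left\{
\begin{gathered}
I(XX_1;B),\\
I(U;B_1|X_1)+I(X;B|UX_1)
\end{gathered}\right\}.
\end{equation}
\end{theorem}

Achievability is meant in the sense of Definition~\ref{def:code} below. It includes the single-window error criterion of \cite{SWV}, and it also requires the whole sequence of messages to arrive correctly with high probability. We use the random code of \cite{SWV} and change only the measurements and their analysis.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Quantum systems}

A state indexed by a sequence is a tensor product: $\omega_{z^n}=\omega_{z_1}\otimes\dots\otimes\omega_{z_n}$. Let $\{p(z),\omega_z\}$ be a finite ensemble of states, and let $h=\sum_zp(z)H(\omega_z)$ be its mean von Neumann entropy. When the $z_i$ are drawn independently from $p$, we call $\omega=\omega_{z^n}$ a \emph{random product state of entropy $h$}. For a given $\delta>0$, its \emph{typical projector} $\Pi$ is the spectral projector of $\omega$ for the eigenvalues that are at least $2^{-n(h+\delta)}$.

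The first lemma is the standard fact that such a state occupies about $2^{nh}$ dimensions \cite{Schumacher}, \cite[Lemmas~3--5]{Winter}.

\begin{lemma}\label{lem:dim}
There is a sequence $\epsilon_n\to0$, depending only on the ensemble and on $\delta$, with the following properties.
\begin{itemize}
\item[(a)] $\Tr\Pi\le2^{n(h+\delta)}$ and $\EE\Tr[(I-\Pi)\omega]\le\epsilon_n$.
\item[(b)] If a random projector $G$, which may be correlated with $\omega$, always satisfies $\Tr G\le2^{n(h-2\delta)}$, then $\EE\Tr[G\omega]\le\epsilon_n$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\lambda(y|z)$, $y=1,2,\dots$, be the eigenvalues of $\omega_z$. Draw independent pairs $(z_i,y_i)$ from $p(z)\lambda(y|z)$ and put $\lambda=\prod_i\lambda(y_i|z_i)$. The expected sum of the eigenvalues of $\omega$ in a given interval is the probability that $\lambda$ lies in that interval. The variables $-\log\lambda(y_i|z_i)$ are i.i.d.\ with mean $h$, so
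\[
\eta_n=\Pr\bigl\{|{-\tfrac1n}\log\lambda-h|>\delta\bigr\}\to0 .
\]
Take $\epsilon_n=\eta_n+2^{-n\delta}$. Then $\EE\Tr[(I-\Pi)\omega]\le\eta_n$, and the bound on $\Tr\Pi$ follows from $\Tr\omega=1$.

For (b), let $\omega_>$ be the part of $\omega$ with eigenvalues above $2^{-n(h-\delta)}$, so that $\EE\Tr\omega_>\le\eta_n$. Since $\omega\le\omega_>+2^{-n(h-\delta)}I$, we have $\Tr[G\omega]\le\Tr\omega_>+2^{-n\delta}$.
\end{IEEEproof}

\medskip
\subsubsection{Quantum decoding}

Let $\Pi_1,\dots,\Pi_K$ be any list of projectors. Let $F_k$ project onto the sum of the ranges of $\Pi_1,\dots,\Pi_k$, with $F_0=0$, and put
\[
D_k=F_k-F_{k-1}.
\]
The ranges of the $F_k$ increase, so the $D_k$ are mutually orthogonal projectors. We call them the \emph{Gram--Schmidt measurement} of the list. The remaining outcome $I-F_K$ is counted as an error.

\begin{lemma}\label{lem:gs}
The projector $D_k$ depends only on $\Pi_1,\dots,\Pi_k$. It satisfies $\Tr D_k\le\Tr\Pi_k$ and
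\begin{equation}\label{eq:gs}
I-D_k\le(I-\Pi_k)+\sum_{i<k}D_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim holds by construction. Adding the range of $\Pi_k$ to a subspace raises its dimension by at most $\Tr\Pi_k$. Finally, $I-D_k=(I-F_k)+F_{k-1}$, where $F_k\ge\Pi_k$ and $F_{k-1}=\sum_{i<k}D_i$.
\end{IEEEproof}

\medskip
\subsubsection{Error analysis}

Write $[L]=\{1,\dots,L\}$. A code sends $b$ message pairs $(\ell_j,m_j)\in[L]\times[M]$ in $b+1$ blocks of $n$ channel uses, with the convention $\ell_0=\ell_{b+1}=m_{b+1}=1$. In block $j$ the Source sends a codeword selected by $(\ell_{j-1},\ell_j,m_j)$, and the Relay sends one selected by its estimate of $\ell_{j-1}$.

For $j\le b$, the Relay estimates $\ell_j$ by a projective measurement on its outputs in block $j$. The Destination estimates $(\ell_j,m_j)$ by a projective measurement on its outputs in blocks $j$ and $j+1$. Each receiver selects its measurement according to its own estimate of $\ell_{j-1}$.

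Fix the messages. Let $\Omega=\rho^{(1)}\otimes\dots\otimes\rho^{(b+1)}$ be the state of all the outputs when the Relay always sends the intended codeword and nothing is measured. Let $\Gamma^{(j)}$ and $\Lambda^{(j)}$ be the projectors of the correct outcomes at the Relay and the Destination, in the measurements selected by the true $\ell_{j-1}$. The single-window errors are
\[
p^R_j=\Tr[(I-\Gamma^{(j)})\Omega],\qquad
p^D_j=\Tr[(I-\Lambda^{(j)})\Omega].
\]
Let $p_e$ be the probability that some estimate is wrong in an actual run of the protocol.

\begin{definition}\label{def:code}
A rate $R$ is \emph{achievable} if, for all $\epsilon,\gamma>0$, all $b\ge1$ and all sufficiently large $n$, there is a code with $LM\ge2^{n(R-\gamma)}$ for which
\begin{equation}\label{eq:total}
p_e+\sum_{j=1}^b\bigl(p^R_j+p^D_j\bigr),
\end{equation}
averaged over the messages, is at most $\epsilon$.
\end{definition}

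The criterion of \cite{SWV} is that the average of $p^R_j+p^D_j$ be small. The extra block costs a factor $b/(b+1)$ in the rate per channel use, which is negligible because $b$ is arbitrary.

Error propagation and measurement disturbance are both covered by the next lemma. It is a crude form of the non-commutative union bound \cite{SenSeq}.

\begin{lemma}\label{lem:chain}
$p_e\le2\sum_{j=1}^b\Bigl(\sqrt{p^R_j}+\sqrt{p^D_j}\Bigr)$.
\end{lemma}

\begin{IEEEproof}
List the $\Gamma^{(j)}$ and $\Lambda^{(j)}$ in chronological order as $E_1,\dots,E_t$. As long as all outcomes are correct, block $j$ appends the state $\rho^{(j)}$ on new systems, and each measurement applies the next $E_i$. Appending new systems commutes with operations on old ones. Hence all outcomes are correct with probability $a^2$, where $a=\|E_t\cdots E_1\sqrt\Omega\|_2$ and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Now
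\[
I-E_t\cdots E_1=\sum_{i=1}^tE_t\cdots E_{i+1}(I-E_i).
\]
Since $\|\sqrt\Omega\|_2=1$ and projectors do not increase the norm, the triangle inequality gives
\[
1-a\le\sum_i\|(I-E_i)\sqrt\Omega\|_2=\sum_i\sqrt{\Tr[(I-E_i)\Omega]}.
\]
Finally, $p_e=1-a^2\le2(1-a)$.
\end{IEEEproof}

\section{Achievability proof}\label{sec:proof}

A limit of achievable rates is achievable, so we may fix $p(u,x,x_1)$ and assume that $R$ is at most the minimum in \eqref{eq:main}. Then $R\le I(XX_1;B)$, and we can write $R=R_\ell+R_m$ with
\[
0\le R_\ell\le I(U;B_1|X_1),\qquad 0\le R_m\le I(X;B|UX_1).
\]
Fix $b$ and $\delta>0$, let $n\ge1/(3\delta)$, and put
\[
L=\lceil2^{n(R_\ell-3\delta)}\rceil,\qquad M=\lceil2^{n(R_m-3\delta)}\rceil .
\]
Then $LM\ge2^{n(R-6\delta)}$. Also $M\le2^{nR_m}$, because $\lceil s\rceil\le\max\{1,2s\}$ for $s>0$. Therefore
\begin{equation}\label{eq:sizes}
\begin{gathered}
L-1\le2^{n(R_\ell-3\delta)},\qquad M-1\le2^{n(R_m-3\delta)},\\
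(L-1)M\le2^{n(R-3\delta)} .
\end{gathered}
\end{equation}

We will apply Lemma~\ref{lem:dim} to five ensembles, and $\epsilon_n$ will denote the largest of the five resulting bounds. We show that, for every choice of messages and every $j\le b$, the random code below satisfies
\begin{equation}\label{eq:goal}
\EE p^R_j\le2\epsilon_n,\qquad\EE p^D_j\le3\epsilon_n .
\end{equation}
This section treats the Destination. The Relay needs only a one-layer version of the same argument, which is written out in the Appendix.

\medskip
\textbf{Codebook construction}. Each block has its own independent codebook. Within it, every codeword is drawn letter by letter, independently given the codewords on which it is superposed:
\begin{itemize}
\item for $k\in[L]$, draw $x_1^n(k)$ from $p(x_1)$;
\item for $k,\ell\in[L]$, draw $u^n(\ell|k)$ from $p(u|x_1)$, given $x_1^n(k)$;
\item for $k,\ell\in[L]$ and $m\in[M]$, draw $x^n(\ell,m|k)$ from $p(x|u,x_1)$, given $u^n(\ell|k)$ and $x_1^n(k)$.
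\end{itemize}

\medskip
\textbf{Transmission}. In block $j$ the Source sends $x^n(\ell_j,m_j|\ell_{j-1})$. The Relay sends $x_1^n(k)$, where $k$ is its estimate of $\ell_{j-1}$.

From now on fix $j$ and $k$, and abbreviate the codewords of block $j$ to $x_1^n$, $u^n(\ell)$ and $x^n(\ell,m)$. Write $\tilde x_1^n(\ell)$ for the Relay's codewords in block $j+1$. The measurements below are defined for every value $k$ of a receiver's estimate. The errors in \eqref{eq:goal} involve only $k=\ell_{j-1}$.

\medskip
\textbf{Decoding at the Destination}. Average the Destination's output $\rho^B_{x,x_1}=\Tr_{B_1}\rho^{B_1B}_{x,x_1}$ in three stages:
\begin{gather*}
\bar\rho_{u,x_1}=\sum_xp(x|u,x_1)\rho^B_{x,x_1},\\
\tau_{x_1}=\sum_up(u|x_1)\bar\rho_{u,x_1},\qquad
\bar\tau=\sum_{x_1}p(x_1)\tau_{x_1}.
\end{gather*}
On its outputs in blocks $j$ and $j+1$, consider the states
\begin{align*}
\omega_{\ell,m}&=\rho^B_{x^n(\ell,m),\,x_1^n}\otimes\tau_{\tilde x_1^n(\ell)},\\
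\omega_{\ell}&=\bar\rho_{u^n(\ell),\,x_1^n}\otimes\tau_{\tilde x_1^n(\ell)},\\
\bar\omega&=\tau_{x_1^n}\otimes\bar\tau^{\otimes n}.
\end{align*}
Pair the $i$th output of one block with the $i$th output of the other. The three states are then random product states, with respective entropies
\begin{align*}
h_0&=H(B|XX_1)+H(B|X_1),\\
h_1&=H(B|UX_1)+H(B|X_1),\\
h_2&=H(B|X_1)+H(B).
\end{align*}
The output depends only on $(x,x_1)$, so $H(B|UXX_1)=H(B|XX_1)$. Thus
\begin{equation}\label{eq:gaps}
\begin{aligned}
h_1-h_0&=I(X;B|UX_1)\ge R_m,\\
h_2-h_0&=I(XX_1;B)\ge R .
\end{aligned}
\end{equation}

Let $\Pi_{\ell,m}$ be the typical projector of $\omega_{\ell,m}$. List these projectors lexicographically, first by $\ell$ and then by $m$. The Destination performs the Gram--Schmidt measurement $\{\Lambda_{\ell,m}\}$ of this list. By Lemmas~\ref{lem:dim}(a) and~\ref{lem:gs},
\begin{equation}\label{eq:rank}
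\Tr\Lambda_{\ell,m}\le2^{n(h_0+\delta)}\quad\text{for all }\ell,m.
\end{equation}

\medskip
\textbf{Error analysis at the Destination}. Let $(\ell,m)=(\ell_j,m_j)$ be the true pair. The measurement involves the codebook of block $j+1$ only through the words $\tilde x_1^n(\cdot)$. Averaging over the rest of that codebook turns the output of block $j+1$ into $\tau_{\tilde x_1^n(\ell)}$. Hence, by \eqref{eq:gs} and Lemma~\ref{lem:dim}(a),
\begin{align}
\EE p^D_j&=\EE\Tr[(I-\Lambda_{\ell,m})\,\omega_{\ell,m}]\nonumber\\
&\le\epsilon_n+\EE\Tr[G_1\omega_{\ell,m}]+\EE\Tr[G_2\omega_{\ell,m}],\label{eq:split}
\end{align}
where the outcomes before $(\ell,m)$ have been grouped into the projectors
\[
G_1=\sum_{m'<m}\Lambda_{\ell,m'},\qquad
G_2=\sum_{\ell'<\ell}\ \sum_{m'\in[M]}\Lambda_{\ell',m'} .
\]

\paragraph{Same $\ell$, earlier $m$}
By Lemma~\ref{lem:gs}, $G_1$ is determined by the projectors listed before $\Pi_{\ell,m}$. None of them involves the codeword $x^n(\ell,m)$. Condition on all the other codewords. Then $G_1$ is fixed, and the mean of $\omega_{\ell,m}$ is $\omega_\ell$. By \eqref{eq:sizes}, \eqref{eq:gaps} and \eqref{eq:rank},
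\[
\Tr G_1\le(M-1)\,2^{n(h_0+\delta)}\le2^{n(h_1-2\delta)} .
\]
Lemma~\ref{lem:dim}(b) therefore gives
\[
\EE\Tr[G_1\omega_{\ell,m}]=\EE\Tr[G_1\omega_\ell]\le\epsilon_n .
\]

\paragraph{Earlier $\ell$}
By Lemma~\ref{lem:gs}, $G_2$ is determined by $x_1^n$ and the codewords $x^n(\ell',m')$ and $\tilde x_1^n(\ell')$ with $\ell'<\ell$. Condition on these. The word $x^n(\ell,m)$ then has distribution $\prod_ip(x_i|x_{1i})$. The word $\tilde x_1^n(\ell)$ is independent of it and has i.i.d.\ letters drawn from $p(x_1)$. So $G_2$ is fixed, and the mean of $\omega_{\ell,m}$ is $\bar\omega$. By \eqref{eq:sizes}, \eqref{eq:gaps} and \eqref{eq:rank},
\[
\Tr G_2\le(L-1)M\,2^{n(h_0+\delta)}\le2^{n(h_2-2\delta)} .
\]
Lemma~\ref{lem:dim}(b) therefore gives
\[
\EE\Tr[G_2\omega_{\ell,m}]=\EE\Tr[G_2\bar\omega]\le\epsilon_n .
\]
Substituting both bounds in \eqref{eq:split} proves $\EE p^D_j\le3\epsilon_n$.

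\medskip
\textbf{Proof conclusion}. By \eqref{eq:goal}, Lemma~\ref{lem:chain} and the concavity of the square root, the expectation of \eqref{eq:total} is at most
\[
2b\bigl(\sqrt{2\epsilon_n}+\sqrt{3\epsilon_n}\bigr)+5b\epsilon_n
\]
for every choice of messages. Some realization of the codebooks therefore meets this bound on average over the messages. The bound tends to zero as $n\to\infty$, and $LM\ge2^{n(R-6\delta)}$. Taking $\delta=\gamma/6$ proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

The measurements of \cite{SWV} are assembled from seven families of typical projectors. Here each receiver uses one family, and the states $\omega_\ell$ and $\bar\omega$ enter only the analysis, through their eigenvalues. There are no projector sandwiches to undo, so the gentle operator lemma is not needed. The decoding operators are orthogonal from the start, so the inclusion of subspaces behind \eqref{eq:gs} replaces the Hayashi--Nagaoka inequality. Nor does the proof call on a packing lemma, a joint typicality lemma or the quantum Stein lemma.

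If the channel has quantum inputs, fixing one input state for each $x$ and one for each $x_1$ produces a classical-quantum relay channel. The partial decode-forward bound of \cite[Thm.~1]{Pereg} follows by applying Theorem~\ref{thm:main} to that channel.

The argument relies on the nesting of the codebook: given $x_1^n$, the codewords attached to different values of $\ell$ are independent. This fails for a multiple-access code, where every codeword of one sender is paired with every codeword of the other. We therefore do not recover the general simultaneous decoders of \cite{SenJT,DGHW,Wilde}. It would be interesting to know whether some rank argument can.

\appendix[Decoding at the Relay]

We keep the notation of Section~\ref{sec:proof} and prove the first bound in \eqref{eq:goal}.

\medskip
\textbf{Measurement construction}. Put
\begin{gather*}
\sigma_{u,x_1}=\sum_xp(x|u,x_1)\Tr_B\rho^{B_1B}_{x,x_1},\\
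\bar\sigma_{x_1}=\sum_up(u|x_1)\sigma_{u,x_1}.
\end{gather*}
Then $\sigma_\ell=\sigma_{u^n(\ell),\,x_1^n}$ and $\bar\sigma_{x_1^n}$ are random product states, with entropies $H(B_1|UX_1)$ and $H(B_1|X_1)$. The Relay performs the Gram--Schmidt measurement $\{\Gamma_\ell\}$ of the typical projectors of $\sigma_1,\dots,\sigma_L$.

\medskip
\textbf{Error analysis}. Let $(\ell,m)=(\ell_j,m_j)$ and $G=\sum_{\ell'<\ell}\Gamma_{\ell'}$. The measurement does not involve $x^n(\ell,m)$, and averaging over this word turns the Relay's output into $\sigma_\ell$. By \eqref{eq:gs} and Lemma~\ref{lem:dim}(a),
\[
\EE p^R_j=\EE\Tr[(I-\Gamma_\ell)\sigma_\ell]\le\epsilon_n+\EE\Tr[G\sigma_\ell].
\]
Condition on $x_1^n$ and on the words $u^n(\ell')$ with $\ell'<\ell$. Then $G$ is fixed, by Lemma~\ref{lem:gs}, and the mean of $\sigma_\ell$ is $\bar\sigma_{x_1^n}$. The rank bounds of Lemmas~\ref{lem:dim}(a) and~\ref{lem:gs}, with \eqref{eq:sizes} and $R_\ell\le I(U;B_1|X_1)$, give
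\[
\Tr G\le(L-1)\,2^{n(H(B_1|UX_1)+\delta)}\le2^{n(H(B_1|X_1)-2\delta)} .
\]
By Lemma~\ref{lem:dim}(b), $\EE\Tr[G\sigma_\ell]=\EE\Tr[G\bar\sigma_{x_1^n}]\le\epsilon_n$. Hence $\EE p^R_j\le2\epsilon_n$. \hfill$\blacksquare$

\end{document}
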